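# Nonnegative, Unbiased and Rate-Optimal Variance Estimation for Synthetic Control Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bottmer, Imbens, Spiess and Warnick showed that the variance of a Synthetic Control (SC) estimator can be estimated without bias when one of $N\ge4$ units is treated at random. Their estimator can be negative. We show that this can happen with probability close to one half, and that its relative error can diverge with $N$. Under the same assumptions, we prove that an unbiased and nonnegative estimator always exists, and that four units are necessary for this. We then construct such an estimator whose relative mean squared error is $O(1/N)$ for Modified Unbiased Synthetic Control (MUSC) weights and $O(N^{-3/5})$ for SC weights, uniformly over all potential outcomes. Both rates are minimax optimal among all variance estimators. The existence result extends to signed weights, to unequal propensity scores, and to a number of treated units proportional to $N$.

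## 1 INTRODUCTION

Synthetic Control (SC) methods (Abadie and Gardeazabal, 2003; Abadie et al., 2010) compare a treated unit with a weighted average of control units. Bottmer, Imbens, Spiess and Warnick (2021), henceforth BISW, analyze these methods with fixed potential outcomes and a randomly selected treated unit. They introduce the Modified Unbiased Synthetic Control (MUSC) estimator, and their Proposition 1 gives an exactly unbiased estimator of the variance of any SC-type estimator. They point out that this variance estimator need not be nonnegative, so it may fail to deliver a standard error. The placebo variance estimator is nonnegative, but they show that it can be biased in either direction.

Our first contribution is to show that there is no need to choose between the two properties. Under the assumptions of BISW's Proposition 1, a nonnegative unbiased variance estimator always exists. With three units it may not exist.

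The second contribution concerns precision. We give an explicit nonnegative unbiased estimator whose ratio to the true variance tends to one uniformly over all potential outcomes. No boundedness, moment or stationarity condition is needed. We also prove that no estimator, biased or not, has a better worst-case rate. Table 1 summarizes the comparison. It reveals a further benefit of the MUSC restriction: besides removing bias, it makes the variance easier to estimate.

**Table 1: Variance Estimators and Their Worst-Case Relative Mean Squared Error**

| | Unbiased | Nonnegative | MUSC weights | SC weights |
|---|---|---|---|---|
| BISW | Yes | No | at least of order $N^2$ | at least of order $N^2$ |
| This article | Yes | Yes | $\le(4+o(1))/N$ | $\le(3+o(1))N^{-3/5}$ |
| Any estimator | | | $\ge 2/N$ | $\ge(\frac14-o(1))N^{-3/5}$ |

Third, we prove existence for more general weights and designs. With $k$ treated units, $N\ge64k$ suffices for all convex weights, while existence can fail once the treated share exceeds one half. This determines the order of the threshold, but not its constant.

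The closest earlier result is that of BISW, and we know of no later work that gives their result either nonnegativity or a precision guarantee. Nonnegative unbiased estimation of quadratic forms is a classical problem in survey sampling (Vijayan, 1975; Vijayan et al., 1995; Padmawar, 1998) and for variance components, where the two requirements can be incompatible (Pukelsheim, 1981). Recent design-based work constructs conservative variance estimators by optimization (Harshaw et al., 2021), imputation (Chattopadhyay and Imbens, 2024), the jackknife (Park and Wager, 2026), and graph Laplacians (Bai et al., 2026). We also use optimization and imputation, but obtain exact unbiasedness. Our proofs use the duality between matrices of bounded factor width and locally positive semidefinite matrices (Boman et al., 2005; Blekherman et al., 2020; Johnston et al., 2022). One step adapts the sampling argument of Gärtner and Welzl (2001).

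## 2 SETUP

### 2.1 Estimand and Assumptions

There are $N\ge3$ units. We condition on the treated period, hold the earlier outcomes fixed, and drop the time index. The potential outcomes $Y_j(0)$ and $Y_j(1)$ in the treated period are arbitrary real numbers. Write $y$ for the vector of the $Y_j(0)$ and $\delta_j$ for the $j$th unit vector. If unit $i$ is treated, the estimand is $\tau=Y_i(1)-Y_i(0)$ and we observe $Y=y+\tau\delta_i$.

**Assumption 1** (Random Assignment of Units). *One unit is treated, and each unit is selected with probability $1/N$.*

### 2.2 Generalized Synthetic Control Estimators

An estimator is specified by fixed intercepts $a\in\mathbb R^N$ and a fixed $N\times N$ matrix $M$ with unit diagonal. Both may be fitted on pre-treatment data. Let $m_i^\top$ be the $i$th row and $v_i$ the $i$th column of $M$. If unit $i$ is treated, then $\hat\tau=a_i+m_i^\top Y$. The two main classes of weights are
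$$
\mathcal M^0=\{M: M_{ii}=1,\ M_{ij}\le0\text{ for } j\ne i,\ M\mathbf 1=0\},\qquad
\mathcal M^{\rm MUSC}=\{M\in\mathcal M^0: M^\top\mathbf 1=0\}.
$$
The first contains the weights of all the Generalized Synthetic Control estimators of BISW, including the original SC estimator. The second contains the MUSC, difference-in-means and difference-in-differences weights. Our upper bounds and existence results allow any intercepts.

The error $\hat\tau-\tau$ is the $i$th entry of $e=a+My$, so
$$
\mathbb V=\mathbb E[(\hat\tau-\tau)^2]=\|e\|^2/N .
$$
As in BISW, we call $\mathbb V$ the variance. For a biased estimator it is the mean squared error.

### 2.3 Variance Estimators

A variance estimator $\hat{\mathbb V}$ is any Borel function of the assignment and the observed data. Unbiasedness and nonnegativity are required to hold for all potential outcomes in the treated period. The *relative risk* $\mathcal R(\hat{\mathbb V})$ is the smallest $r$ such that
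$$
\mathbb E[(\hat{\mathbb V}-\mathbb V)^2]\le r\,\mathbb V^2\quad\text{for all potential outcomes},
$$
and is infinite if there is no such $r$.

For $N\ge 4$, zero intercepts and treated unit $i$, the estimator of BISW is
$$
\hat{\mathbb V}^{\rm BISW}=\frac1{N-3}\sum_{l\ne i}\Big(\sum_{j\ne i}M_{lj}(Y_l-Y_j)\Big)^2-\frac1{(N-2)(N-3)}\sum_{l,j\ne i}M_{lj}^2(Y_l-Y_j)^2. \tag{2.1}
$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $X[x]=x^\top Xx$.

## 3 PROPERTIES

Section 3.1 shows how (2.1) can fail. Section 3.2 gives the existence result. Sections 3.3 and 3.4 give the explicit estimator and the matching lower bounds, and Section 3.5 covers unequal assignment probabilities. Proofs are in Appendix A.

### 3.1 A Motivating Example

Let the pre-treatment paths be the vertices of a regular $N$-gon in a plane of mean-zero paths. Both SC and MUSC then have zero intercepts and put weight $1/2$ on each of a unit's two neighbors. In the treated period, let $y_j=\cos(j\vartheta)$ with $\vartheta=2\pi/N$. Then $e_j=(1-\cos\vartheta)y_j$, and $\mathbb V\sim2\pi^4N^{-4}$.

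In the first sum of (2.1), each neighbor of $i$ contributes $\frac14\vartheta^2\sin^2(i\vartheta)+O(\vartheta^3)$, and the other units together contribute $O(\vartheta^3)$. The second sum is $\frac14N\vartheta^2+O(\vartheta^2)$. Hence, uniformly in $i$,
$$
\hat{\mathbb V}^{\rm BISW}=-\pi^2N^{-3}\cos(4\pi i/N)+O(N^{-4}).
$$
The estimate is negative with probability tending to $1/2$, and its relative mean squared error is asymptotic to $N^2/(8\pi^4)$. Truncation at zero does not repair it, because the mean of the truncated estimator is of order $N\mathbb V$.

### 3.2 Nonnegative Unbiased Estimation

**Proposition 1.** *Suppose Assumption 1 holds.*

*(i) If $N\ge4$ and $M\in\mathcal M^0$, then $\mathbb V$ has a nonnegative unbiased estimator that is quadratic in the control outcomes.*

*(ii) The same holds for every $M$ with unit diagonal and $\max_i\|m_i\|_1\le N/2$, with no sign or adding-up restriction.*

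*(iii) Both conditions are sharp. No nonnegative unbiased estimator of any form exists for some SC weights with $N=3$. For every $N\ge3$ and $L>N/2$, none exists for some $M$ with unit diagonal and all $\|m_i\|_1=L$.*

The proof starts from a criterion that we state for $k$ treated units, with $N-k\ge2$. Suppose each set $S$ of size $k$ is treated with probability $p_S>0$, and the estimation error is then $a_S+m_S^\top y$. Put
$$
\mathbb V(y)=\sum_Sp_S(a_S+m_S^\top y)^2,\qquad Q=\sum_Sp_Sm_Sm_S^\top .
$$
Call a symmetric matrix $X$ *locally positive* if $X[x]\ge0$ for every $x$ with at least $k$ zero entries.

**Lemma 1.** *The following are equivalent.*

*(a) $\mathbb V$ has a nonnegative unbiased estimator.*

*(b) $\sum_Sp_SX[m_S]\ge0$ for every locally positive $X$.*

*(c) $Q=\sum_SB_S$, where each $B_S$ is positive semidefinite and vanishes on the rows and columns in $S$.*

*Under (c), if $y^*$ minimizes $\mathbb V$, one such estimator takes the value $B_S[Y-y^*]/p_S+\mathbb V(y^*)$ when $S$ is treated.*

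The equivalence of (b) and (c) is the factor-width duality of Boman et al. (2005), and we use the lemma only as a tool. The content of Proposition 1 is that (b) holds for all SC-type weights. For $k=1$, finding the matrices in (c) is a semidefinite program with $N$ blocks of order $N-1$, which involves the weights only.

### 3.3 An Explicit Estimator and Its Precision

When unit $i$ is treated, we observe the vector of placebo estimates
$$
\hat e=a+MY=e+\tau v_i .
$$
To remove the treatment effect from it, let $\nu_i=\|v_i\|^2$ and $K=\max(2,N^{1/5})$, and define
$$
T_i=I-v_iz_i^\top,\qquad z_i=\begin{cases}\delta_i&\text{if }\nu_i\le K,\\ v_i/\nu_i&\text{if }\nu_i>K.\end{cases}
$$
The vector $T_i\hat e$ contains the placebo estimates recomputed after imputing $Y_i(0)$. In the first case the imputed value is the unit's own synthetic control. In the second case the unit is a heavily used donor, and its outcome is imputed by least squares. Our estimator is
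$$
\hat{\mathbb V}^*=\frac1N\,H[T_i\hat e],\qquad\text{where the symmetric matrix } H \text{ solves }\ \frac1N\sum_{j=1}^NT_j^\top HT_j=I. \tag{3.1}
$$
For $M\in\mathcal M^{\rm MUSC}$ every $\nu_i$ is at most 2, and the linear equation for $H$ reads
$$
H-\frac1N\big(HM+M^\top H-\operatorname{diag}(M^\top HM)\big)=I, \tag{3.2}
$$
where $\operatorname{diag}$ keeps the diagonal part of a matrix.

**Proposition 2.** *Suppose Assumption 1 holds. In each of the following cases, $H$ exists, is unique and is positive semidefinite, and $\hat{\mathbb V}^*$ is nonnegative and unbiased.*

*(i) $M\in\mathcal M^{\rm MUSC}$ and $N\ge9$. In this case*
$$
\mathcal R(\hat{\mathbb V}^*)\le\frac4N\Big(\frac{N+3}{N-6}\Big)^2 .
$$

*(ii) $M\in\mathcal M^0$ and $N\ge600$. In this case*
$$
\mathcal R(\hat{\mathbb V}^*)\le3(1+3\eta_N)^2N^{-3/5},
$$
*where $\eta_N\le1$ depends only on $N$ and $\eta_N=O(N^{-3/10})$.*

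The thresholds on $N$ are only sufficient. For any $N$, the estimator is nonnegative and unbiased whenever (3.1) has a positive semidefinite solution, which can be checked before treatment. Otherwise one can use Proposition 1. Any nonnegative unbiased estimator lies in $[0,N\mathbb V]$ and so has $\mathcal R\le N-1$. Thus both rates hold, with absolute constants, for every $N\ge4$.

These bounds justify using the estimate as a standard error. By Chebyshev's and Markov's inequalities, for $c>0$ and $0<\varepsilon<1$,
$$
\mathbb P\Big(|\hat\tau-\tau|>c\sqrt{\hat{\mathbb V}^*}\Big)\le\frac1{(1-\varepsilon)c^2}+\frac{\mathcal R(\hat{\mathbb V}^*)}{\varepsilon^2}.
$$
As $N$ grows, this recovers the guarantee $1/c^2$ available with a known variance, uniformly over weights and outcomes.

### 3.4 Lower Bounds

The next result applies to all variance estimators, including biased, negative and nonquadratic ones.

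**Proposition 3.** *Suppose Assumption 1 holds.*

*(i) For every $N\ge4$, there are pre-treatment data whose MUSC weights force $\mathcal R(\hat{\mathbb V})\ge2/N$ for every $\hat{\mathbb V}$.*

*(ii) There are pre-treatment data whose SC weights force $\mathcal R(\hat{\mathbb V})\ge(\frac14-o(1))N^{-3/5}$ for every $\hat{\mathbb V}$.*

Nonnegativity and exact unbiasedness therefore cost nothing in the worst-case rate. The slower rate for SC arises when almost all units rely on the same $N^{2/5}$ donors. The MUSC restriction excludes this configuration.

### 3.5 Non-Constant Propensity Scores

Parts (i) and (ii) of Proposition 1 are special cases of the following result.

**Proposition 4.** *Suppose a single unit is treated, unit $i$ with probability $p_i>0$. Suppose $M$ has unit diagonal and*
$$
\Big(\sum_ip_i^{1/3}\Big)^3\ge4\sum_ip_i\|m_i\|_1^2. \tag{3.3}
$$
*Then $\mathbb V=\sum_ip_ie_i^2$ has a nonnegative unbiased quadratic estimator. In particular, this holds for every $M\in\mathcal M^0$ if $\max_ip_i\le1/4$.*

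## 4 AN ILLUSTRATION

Let $N\ge9$ and $a=0$. Suppose $M\in\mathcal M^{\rm MUSC}$ is symmetric and all diagonal entries of $M^2(I-2M/N)^{-1}$ equal the same number $d$. Substitution in (3.2) gives
$$
H=(1+d/N)^{-1}(I-2M/N)^{-1}.
$$
This covers three examples. In the first two, $H$ acts as a scalar on the range of $M$, and unbiasedness determines the scalar.

For the difference in means, $\hat{\mathbb V}^*$ is the usual estimator, namely $N/(N-1)$ times the sample variance of the control outcomes.

For units matched in pairs, $\hat{\mathbb V}^*$ is the average squared difference within the untreated pairs. Its relative risk is $2/(N-2)$, while the proof of Proposition 3 gives the lower bound $2/N$ for these weights.

For the polygon of Section 3.1, where (2.1) is negative about half of the time, $\hat{\mathbb V}^*$ is never negative and is consistent in ratio. With $N=50$, its relative risk is below $0.12$, for these and all other MUSC weights.

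## 5 CONCLUSION

With one randomly treated unit among at least four, the variance of an SC-type estimator can be estimated without bias, without negative values, and at the best possible worst-case rate. Appendix B extends existence to multiple treated units. We have not determined the exact constants in Table 1 or the largest treated share for which existence is guaranteed. For multiple treated units we give no risk bound or efficient algorithm.

## APPENDIX A: PROOFS

**Proof of Lemma 1.** (c)⇒(a). The nonnegative quadratic function $\mathbb V$ has a minimizer $y^*$, which depends only on the design, weights and intercepts, and $\mathbb V(y)=Q[y-y^*]+\mathbb V(y^*)$. When $S$ is treated, $B_S[Y-y^*]=B_S[y-y^*]$. So the stated estimator is nonnegative and unbiased.

(b)⇒(c). The sums $\sum_SB_S$ form a convex cone. It is closed, because positive semidefinite summands are bounded whenever their sum is. If $Q$ lies outside the cone, there is a symmetric $X$ with $\operatorname{tr}(XQ)<0$ and $\operatorname{tr}(XB)\ge0$ on the cone. Taking $B=xx^\top$ shows that $X$ is locally positive, contradicting (b).

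(a)⇒(b). Set the treated potential outcomes to zero. When $S$ is treated, the estimator is a function $f_S(y)\ge0$ that does not depend on the coordinates in $S$, and $\sum_Sp_Sf_S=\mathbb V$. In particular $f_S\le\mathbb V/p_S$ grows at most quadratically.

For any Borel function $f$ of at most quadratic growth and $A\subseteq\{1,\dots,N\}$, define
$$
f^A(y)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}f(y^B),
$$
where $y^B$ equals $y$ on $B$ and zero elsewhere. By inclusion–exclusion, $f=\sum_Af^A$. The function $f^A$ depends only on the coordinates in $A$, and it vanishes if $f$ does not depend on one of them.

Fix a locally positive $X$ and $t>0$. For $|A|\le N-k$ the submatrix $X_{AA}$ is positive semidefinite, so we may take $G_A\sim\mathcal N(0,tX_{AA})$. Define the linear functional
$$
\Lambda(f)=\sum_{|A|\le N-k}\mathbb Ef^A(G_A).
$$
These Gaussian laws are consistent under marginalization. Hence, if $f$ depends only on a set $C$ of at most $N-k$ coordinates, then $\Lambda(f)=\mathbb Ef(G_C)$. This applies to each $f_S$ and, as $N-k\ge2$, to each monomial of $\mathbb V$. Therefore
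$$
0\le\sum_Sp_S\Lambda(f_S)=\Lambda(\mathbb V)=\mathbb V(0)+t\operatorname{tr}(XQ).
$$
Letting $t\to\infty$ gives (b). ∎

**Lemma A.1.** *Let $X$ be symmetric and not positive semidefinite. After multiplying $X$ by a positive constant, there is a vector $g$ with $\|g\|_1=1$ and $X[g]=-1$ such that, for all $x$,*
$$
X[x]\ge-\|x\|_1^2,\qquad|g^\top Xx|\le\|x\|_1 .
$$

*Proof.* Let $g$ minimize $X[\cdot]$ on the $\ell_1$ unit sphere, and scale the minimum to $-1$. This gives the first inequality. It implies $X[g+tx]\ge-(1+|t|\|x\|_1)^2$. Comparing first-order terms as $t\to0$ from each side gives the second. ∎

**Proof of Proposition 4.** We verify (b) of Lemma 1 with $k=1$. Let $X$ be locally positive. We may assume it is not positive semidefinite, and take $g$ from Lemma A.1. Since $X[g]<0$, no entry of $g$ is zero. The $i$th entry of $g-g_im_i$ is zero, so
$$
0\le X[g-g_im_i]\le-1+2|g_i|\,\|m_i\|_1+g_i^2X[m_i].
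$$
Put $\Gamma=(\sum_ip_i/g_i^2)^{1/2}$. Multiplying by $p_i/g_i^2$, summing, and using Cauchy–Schwarz gives
$$
\sum_ip_iX[m_i]\ge\Gamma^2-2\Gamma\Big(\sum_ip_i\|m_i\|_1^2\Big)^{1/2}. \tag{A.1}
$$
By Hölder's inequality and $\|g\|_1=1$,
$$
\sum_ip_i^{1/3}=\sum_i(p_i/g_i^2)^{1/3}|g_i|^{2/3}\le\Gamma^{2/3}.
$$
So (3.3) makes the right side of (A.1) nonnegative.

For $M\in\mathcal M^0$ we have $\|m_i\|_1=2$, and the right side of (3.3) is 16. If $\max_ip_i\le1/4$, then $\sum_ip_i^{1/3}\ge4^{2/3}\sum_ip_i$, and (3.3) holds. ∎

**Proof of Proposition 1.** With $p_i=1/N$ the left side of (3.3) is $N^2$. This gives (ii), and (i) follows because $\|m_i\|_1=2$.

For (iii), first take the three-unit example in Section 3.1 of BISW. Its SC weights, together with our choice of $X$, are
$$
M=\begin{pmatrix}1&-1&0\\-\frac12&1&-\frac12\\0&-1&1\end{pmatrix},\qquad X=\begin{pmatrix}1&1&-1\\1&1&1\\-1&1&1\end{pmatrix}.
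$$
All $2\times2$ principal submatrices of $X$ are positive semidefinite. The values of $X[m_i]$ are $0,-1,0$, so (b) of Lemma 1 fails.

Next let all off-diagonal entries of $M$ equal $(L-1)/(N-1)$. Take $X=I-\mathbf 1\mathbf 1^\top/(N-1)$, a standard example (see Johnston et al., 2022) that is locally positive by Cauchy–Schwarz. Then
$$
X[m_i]=1+\frac{(L-1)^2-L^2}{N-1}=\frac{N-2L}{N-1}<0,
$$
and (b) fails again. ∎

**Proof of Proposition 2.** Since $z_i^\top v_i=1$, we have $T_iv_i=0$ and $T_i\hat e=T_ie$. Thus any solution of (3.1) gives $\mathbb E\hat{\mathbb V}^*=\|e\|^2/N$.

For symmetric $G$, put $D_i(G)=G-T_i^\top GT_i$ and $\Psi(G)=N^{-1}\sum_iD_i(G)$. The equation for $H$ is $H-\Psi(H)=I$. Let $\|\Psi\|$ be the norm induced by the operator norm on symmetric matrices. If $\|\Psi\|<1$, the unique solution is $H=\sum_{n\ge0}\Psi^n(I)$, and
$$
\eta:=\|H-I\|\le\frac{\|\Psi(I)\|}{1-\|\Psi\|}. \tag{A.2}
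$$
If $\eta\le1$, then $H$ is positive semidefinite.

For a unit vector $x$, write $s_i=\sqrt{\nu_i}\,|z_i^\top x|$. Then
$$
D_i(G)[x]=2(z_i^\top x)\,v_i^\top Gx-(z_i^\top x)^2G[v_i],\qquad |D_i(G)[x]|\le\|G\|(2s_i+s_i^2). \tag{A.3}
$$

*Positivity in case (i).* The matrix $I-M$ is doubly stochastic, so its norm is at most one. Hence $\|M\|\le2$ and the eigenvalues of $M+M^\top$ lie in $[0,4]$. Also $1\le\nu_i\le2$. From (3.2), $\|\Psi\|\le6/N$, and the eigenvalues of $N\Psi(I)=M+M^\top-\operatorname{diag}(M^\top M)$ lie in $[-2,3]$. By (A.2), $\eta\le3/(N-6)\le1$.

*Positivity in case (ii).* Here $K=N^{1/5}$. If $\nu_i>K$, then $s_i=|v_i^\top x|/\sqrt{\nu_i}\le1$. Each row of $M$ has $\ell_1$ norm 2, so
$$
\sum_{\nu_i>K}s_i^2\le\sum_{\nu_i>K}s_i\le\frac{\|M^\top x\|_1}{\sqrt K}\le\frac{2\|x\|_1}{\sqrt K}\le2N^{2/5}. \tag{A.4}
$$
The other indices contribute $\sum_{\nu_i\le K}\nu_ix_i^2\le K$. Hence
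$$
\frac1N\sum_is_i^2\le\gamma_N:=N^{-4/5}+2N^{-3/5}.
$$
By (A.3) and Cauchy–Schwarz, $\|\Psi\|\le\theta_N:=2\sqrt{\gamma_N}+\gamma_N$. For $N\ge600$ we have $\gamma_N<0.05$ and so $\theta_N<1/2$. Thus $\eta\le\eta_N:=\theta_N/(1-\theta_N)\le1$.

*Risk.* If $e=0$, then $\hat{\mathbb V}^*=\mathbb V=0$. Otherwise take $x=e/\|e\|$. Then $\hat{\mathbb V}^*/\mathbb V=H[x]-D_i(H)[x]$. This has mean one and its first term is constant, so
$$
\mathbb E[(\hat{\mathbb V}^*/\mathbb V-1)^2]\le\frac1N\sum_i\big(D_i(H)[x]\big)^2 .
$$
Put $c_i=\nu_i|x_i|$ if $\nu_i\le K$, and $c_i=s_i$ otherwise. In both cases $s_i$ and $s_i^2$ are at most $c_i$, so (A.3) gives $|D_i(H-I)[x]|\le3\eta c_i$.

We also have $|D_i(I)[x]|\le c_i$. If $\nu_i>K$, this holds because $D_i(I)[x]=s_i^2$. If $\nu_i\le K$, it holds because
$$
D_i(I)[x]=x_i(2v_i-\nu_i\delta_i)^\top x,\qquad\|2v_i-\nu_i\delta_i\|^2=4\nu_i-4\nu_i+\nu_i^2=\nu_i^2 .
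$$
The relative mean squared error is therefore at most $(1+3\eta)^2N^{-1}\sum_ic_i^2$. In case (i), $\sum_ic_i^2\le4$ and $1+3\eta\le(N+3)/(N-6)$. In case (ii), (A.4) gives $\sum_ic_i^2\le K^2+2N^{2/5}=3N^{2/5}$. ∎

**Proof of Proposition 3.** Set all treated potential outcomes to zero, and suppose $r=\mathcal R(\hat{\mathbb V})$ is finite.

(i) Give units 1 and 2 a common nonzero pre-treatment path with mean zero, and give all other units its negative. MUSC attains a perfect fit. To do so it must match units 1 and 2 to each other, use neither for any other unit, and have $a=0$.

At $y=0$ and at $y=\delta_1+\delta_2$ we have $\mathbb V=0$, so $\hat{\mathbb V}$ must vanish there under every assignment. At $y=\delta_1$ we have $\mathbb V>0$. But the data are those from $y=0$ if unit 1 is treated, and those from $y=\delta_1+\delta_2$ if unit 2 is treated. So $\hat{\mathbb V}=0$ with probability at least $2/N$, and $r\ge2/N$.

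(ii) Call the first $h=\lceil N^{2/5}\rceil$ units hubs, and take $N$ large enough that $h<N-h$. Use $N$ pre-treatment periods. Give hub $i$ the path $\delta_i-h^{-1}\sum_{l\le h}\delta_l$, and give non-hub $j$ the path $\delta_j$.

The path of a non-hub is orthogonal to all other paths. Its best convex fit is therefore zero, which is attained only by equal weights on the hubs. For a hub, consider equal weights on the non-hubs. The residual has inner product $-1/(N-h)$ with every non-hub path, and the strictly smaller inner product $-1/h$ with every other hub path. So these weights are optimal, and they are unique because the non-hub paths are linearly independent.

Let $y^0$ equal zero on the hubs and one elsewhere. Every error is then $\pm1$, so $\mathbb V(y^0)=1$. For a hub $i$, let $y^i=y^0+h\delta_i$. The errors are now $h-1$ at $i$, $-1$ at the other hubs, and zero elsewhere. So $\mathbb V(y^i)=q:=h(h-1)/N$.

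When hub $i$ is treated, the estimator takes the same value $f_i$ under $y^0$ and $y^i$. By the definition of $r$,
$$
\sum_{i\le h}(f_i-1)^2\le Nr,\qquad(f_i-q)^2\le Nrq^2\quad\text{for each } i\le h .
$$
Choosing $i$ to minimize $|f_i-1|$ gives $1-q\le\sqrt{Nr}\,(h^{-1/2}+q)$. Both $h^{-1/2}$ and $q$ are asymptotic to $N^{-1/5}$, so $r\ge(\frac14-o(1))N^{-3/5}$. ∎

## APPENDIX B: GENERALIZATION TO MULTIPLE TREATED UNITS

Let the treated set $S$ be uniform among the sets of size $k$, and let the estimand be the average effect on $S$. Convex weights have the form $m_S=\mathbf 1_S/k-w_S$, where $w_S$ is a probability vector supported outside $S$. The vector $w_S$ and the intercept may depend on $S$ in any way. This includes the MUSC weights in Appendix D.1 of BISW, whose unbiased variance estimator is defined for $N\ge2k+2$ and has no sign guarantee.

**Proposition 5.** *(i) If $N\ge64k$, then $\mathbb V$ has a nonnegative unbiased quadratic estimator for all convex weights and all intercepts.*

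*(ii) If $k/N\to\alpha\in(\frac12,1)$, then for all large $N$ there are convex weights for which $\mathbb V$ has no nonnegative unbiased estimator.*

The proof of Proposition 4 cancelled one entry of $g$. We now need to cancel $k$ entries at once, and the next lemma does this. Its first step is a variant of the sampling argument of Gärtner and Welzl (2001).

**Lemma B.1.** *Let $C\subset\mathbb R^n$ be compact and convex. For each $\sigma\in\{-1,1\}^n$, let $x^\sigma\in C$ and $b_\sigma>0$, and put*
$$
\Delta_\sigma=\sum_j(1-\sigma_jx_j^\sigma/b_\sigma)_+ .
$$
*Then some point of $C$ has at least $n/2-\mathbb E\Delta_\sigma$ zero entries, where $\sigma$ is uniform.*

*Proof.* Let $z^\sigma$ be the point of least Euclidean norm among the minimizers on $C$ of $\ell_\sigma(x)=\sum_j(-\sigma_jx_j)_+$. Let $Z_\sigma$ be the set of its zero entries, and let $F_\sigma=\{j:\sigma_jz_j^\sigma<0\}$.

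Suppose $\sigma_jz_j^\sigma>0$. Then the $j$th term of $\ell_\sigma$ vanishes near $z^\sigma$. By convexity, $z^\sigma$ is also the least-norm minimizer of the loss with that term deleted. That minimizer does not depend on $\sigma_j$. So $\sigma_jz_j^\sigma>0$ holds for at most one of two sign vectors that differ only at $j$. It follows that $\mathbb E(|Z_\sigma|+|F_\sigma|)\ge n/2$.

The one-sided derivative of $\ell_\sigma$ at $z^\sigma$ in the direction $x^\sigma-z^\sigma$ is nonnegative. Since $\sigma_jz_j^\sigma<0$ on $F_\sigma$, this implies
$$
0\le-\sum_{j\in F_\sigma}\sigma_jx_j^\sigma+\sum_{j\in Z_\sigma}(-\sigma_jx_j^\sigma)_+ .
$$
Dividing by $b_\sigma$ and adding $|F_\sigma|$ gives $|F_\sigma|\le\Delta_\sigma$. Hence $\mathbb E|Z_\sigma|\ge n/2-\mathbb E\Delta_\sigma$. ∎

**Proof of Proposition 5(i).** By Proposition 1 we may assume $k\ge2$. Suppose, contrary to (b) of Lemma 1, that $X$ is locally positive and $\mathbb EX[m_S]<0$. Scale $X$ and choose $g$ as in Lemma A.1. Put $\kappa_S=X[m_S]+24$. Since $\|m_S\|_1=2$, we have $\kappa_S\ge20$. The mean $\bar\kappa$ of the $\kappa_S$ is below 24. For a coefficient vector $\lambda=(\lambda_S)$, define
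$$
\rho(\lambda)=\sum_S\kappa_S|\lambda_S|,\qquad\rho_0=\bar\kappa/6<4 .
$$

*Step 1: a convex set on which $X$ is negative.* Let $c=\sum_S\lambda_Sm_S$, $A=\sum_S|\lambda_S|$, and $\tilde m_S=\operatorname{sign}(\lambda_S)m_S$. Since $\|\tilde m_S-\tilde m_{S'}\|_1\le4$, Lemma A.1 gives
$$
X[c]=A\sum_S|\lambda_S|X[m_S]-\frac12\sum_{S,S'}|\lambda_S\lambda_{S'}|\,X[\tilde m_S-\tilde m_{S'}]\le A(\rho(\lambda)-24A)+8A^2 .
$$
It also gives $g^\top Xc\le2A$. Therefore
$$
X[g+c]\le-(1-4A)^2-(4-\rho(\lambda))A,
$$
which is negative when $\rho(\lambda)\le\rho_0$. So no point of the compact convex set
$$
\mathcal C=\Big\{g+\sum_S\lambda_Sm_S:\rho(\lambda)\le\rho_0\Big\}
$$
has $k$ zero entries. We show that some point does.

*Step 2: test points.* Fix a set $J$ of $4k$ units. For $P\subseteq J$, draw a set $S$ of size $k$ as follows. If $|P|\ge k$, draw it uniformly among the subsets of $P$. Otherwise, draw it uniformly subject to $S\cap J=P$. Let $\lambda^P$ be $\max(|P|,k)$ times the probability mass function of $S$, and let $\omega^P=\sum_S\lambda_S^Pw_S\ge0$. In both cases,
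$$
\sum_S\lambda_S^Pm_S=\mathbf 1_P-\omega^P\quad\text{on the coordinates in }J. \tag{B.1}
$$
For $\sigma\in\{-1,1\}^J$, let $P$ and $P'$ be the sets where $\sigma$ is positive and negative. Define
$$
r_\sigma=\rho(\lambda^P)+\rho(\lambda^{P'}),\qquad b_\sigma=\frac{\rho_0}{r_\sigma},\qquad x^\sigma=g+b_\sigma\sum_S(\lambda_S^P-\lambda_S^{P'})m_S\in\mathcal C .
$$
We apply Lemma B.1 to the projection of $\mathcal C$ on the coordinates in $J$. By (B.1),
$$
\Delta_\sigma\le\sum_{j\in P}\omega_j^P+\sum_{j\in P'}\omega_j^{P'}+\frac{r_\sigma}{\rho_0}\sum_{j\in J}(-\sigma_jg_j)_+ .
$$
Average over $\sigma$, pairing $\sigma$ with $-\sigma$ and using $r_\sigma=r_{-\sigma}$. This gives $\mathbb E_\sigma\Delta_\sigma\le k(\varepsilon_J+\xi_J\zeta_J)$, where
$$
\varepsilon_J=\frac2k\,\mathbb E_\sigma\sum_{j\in P}\omega_j^P,\qquad\xi_J=\frac{\mathbb E_\sigma r_\sigma}{k\rho_0},\qquad\zeta_J=\frac12\sum_{j\in J}|g_j| .
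$$

*Step 3: choice of $J$.* Let $J$ be uniformly random. Then $\mathbb E\zeta_J=2k/N$. The size $s=|P|$ is binomial with mean $2k$ and variance $k$.

By symmetry, the set $S$ drawn in Step 2 is uniform among all sets of size $k$, conditionally on $s$. Hence $\mathbb E\rho(\lambda^P)=\bar\kappa\,\mathbb E\max(s,k)$. Since $(k-s)_+\le(2k-s)^2/(4k)$ and $k\ge2$,
$$
\mathbb E\max(s,k)\le2k+\tfrac14\le\tfrac{17}8k,\qquad\text{so}\qquad\mathbb E\xi_J\le\tfrac{51}2 .
$$

If $s<k$, then $P\subseteq S$, and $\omega^P$ vanishes on $P$. If $s\ge k$, then given $s$ and $S$, the set $P\setminus S$ is uniform among the sets of size $s-k$ outside $S$. Its expected $w_S$-mass is therefore $(s-k)/(N-k)$. Using $s(s-k)_+\le(s-k/2)^2$,
$$
\mathbb E\varepsilon_J=\frac{2\,\mathbb E[s(s-k)_+]}{k(N-k)}\le\frac{2(\frac94k^2+k)}{k(N-k)}\le\frac{6k}{N-k}.
$$
By Cauchy–Schwarz and $N\ge64k$,
$$
\mathbb E\big[\varepsilon_J+\sqrt{\xi_J\zeta_J}\big]\le\frac6{63}+\sqrt{\frac{51}{64}}<1 .
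$$
Choose $J$ with $\varepsilon_J+\sqrt{\xi_J\zeta_J}<1$. Then $\varepsilon_J+\xi_J\zeta_J<1$ as well, so $\mathbb E_\sigma\Delta_\sigma<k$. Lemma B.1 with $n=4k$ yields a point of $\mathcal C$ with more than $k$ zero entries. This contradicts Step 1. ∎

**Proof of Proposition 5(ii).** Since $\frac12<\alpha<1$, we can fix an integer $h$ with
$$
\frac1\alpha-\frac{1-2\alpha^h}{1-\alpha}<0. \tag{B.2}
$$
If one of the first $h$ units is untreated, let $w_S$ put all its mass on the first such unit. Otherwise let $w_S$ be uniform on the controls. The quadratic form
$$
X[x]=\sum_{j>h}x_j^2-\frac1{N-k}\Big(\sum_{j>h}x_j\Big)^2
$$
is locally positive by Cauchy–Schwarz.

For sets $S$ of the first kind, $NX[m_S]\to1/\alpha-1/(1-\alpha)$ uniformly. Sets of the second kind have probability tending to $\alpha^h$, and they satisfy $NX[m_S]\le N/k+N/(N-k)$. So $\limsup N\,\mathbb EX[m_S]$ is at most the left side of (B.2), and (b) of Lemma 1 fails for all large $N$. ∎
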